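# On the phase transition of the Prize-Collecting Steiner Tree Problem on sparse random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Prize-Collecting Steiner Tree (PCST) problem on the random graph $G(n,d/n)$, $d>1$, with independent, bounded, positive edge costs and independent, bounded, nonnegative vertex prizes of positive mean. The two laws are arbitrary, except that one of them must have a density of bounded variation. We prove that the optimal tree has linear size exactly when the prize multiplier $\lambda$ exceeds the value $\lambda_c$ at which the distributional Max-Sum equation loses its finite solution. The transition is of infinite order and has a universal form. Letting $n\to\infty$ and then $\lambda\downarrow\lambda_c$, both the optimal profit and the size of the optimal tree are
$$n\exp\left[-\frac{K+o(1)}{\sqrt{\lambda-\lambda_c}}\right].$$
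We identify $K$ as a universal number times an explicit functional of the critical solution. The proof uses neither an exact solution of the model nor an assumption of replica symmetry.

## I. INTRODUCTION

In the PCST problem one looks for a subtree of a network that maximizes $\lambda$ times the collected vertex prizes, minus the edge costs. Biazzo, Braunstein and Zecchina [1] attacked it with a Max-Sum algorithm derived from the cavity method. They tested the algorithm on sparse random graphs, using $\lambda$ to tune the fraction of vertices in the solution. They expected the cavity method to describe large random instances, and they stressed how seldom this has been proved for an NP-hard problem.

We address the first questions that the method should answer for these graphs. At which $\lambda$ does the optimal tree become macroscopic, and how does it grow from there? We show that the cavity equation gives the exact threshold. We also show that it gives the sharp exponential rate of growth just above the threshold, for a general class of cost and prize laws that includes the random ensemble of [1].

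There are two obstacles. For general costs the equation contains an unknown boundary function, so the usual generating function methods do not solve it. Moreover, above the threshold it has no finite solution, and we do not know whether the optimization problem is replica symmetric there.

We deal with both by measuring how far the equation is from being solvable. A cavity argument on the finite graph bounds the optimum from below in terms of this *defect*. We then compute the defect by continuing the solution past the threshold as a signed measure. The place where this measure first becomes negative is governed by a cubic polynomial, whatever the laws of costs and prizes.

### A. Related work

The cavity formulation of Steiner tree problems is due to Bayati et al. [2]. Angel, Flaxman and Wilson [3] analyzed bounded-depth trees on the complete graph.

The closest work is by Aldous, on the complete graph with exponential costs and equal prizes. In [4] he characterized the threshold for large trees of small average cost by a distributional equation of the type used here. In [5] he predicted, from numerical solutions of cavity equations, that their density grows with exponent 2. For *paths*, Ding and Goswami [6] replaced his predicted power law by $\exp(-\Theta(\varepsilon^{-1/2}))$, and the critical window is studied in [7, 8]. The profit along a path is a random walk with known steps. Along a branch of a tree, the steps include side branches whose law is itself unknown.

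With integer prizes and unit costs, our recursion is the parking process on a Galton–Watson tree [9]. Its threshold has been computed for the binary tree [10] and for geometric offspring [11]. We borrow from this literature the idea of studying the branch point of an implicit equation for the transform.

Derrida and Retaux [12] conjectured an essential singularity of the same form for a related hierarchical recursion. Chen et al. [13] proved the estimate $\exp(-\varepsilon^{-1/2+o(1)})$ for integer-valued versions of it.

Comparing systems that differ by one vertex is the standard rigorous form of the cavity method [14, 15]. Joining many small pieces into one tree at low cost is also a known device [3, 4, 6].

## II. THE PROBLEM: PRIZE-COLLECTING TREES ON RANDOM GRAPHS

**Definition 1.** Let $G=G(n,d/n)$. Give the edges costs $c_e$ distributed as $c$ and the vertices prizes $b_i$ distributed as $b$, all independently. The *profit* of a subtree $T$ is
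$$P_\lambda(T)=\lambda\, b(T)-c(T)=\lambda\sum_{i\in T}b_i-\sum_{e\in T}c_e .$$
Let $\Pi_n(\lambda)$ be the maximum profit and $T^*$ any tree attaining it. Let $M_n(\lambda)$ be the largest number of vertices of a tree with nonnegative profit.

Throughout the paper we make the following assumption.

**(H)** $d>1$. The variables $b$ and $c$ are bounded, with $b\ge0$, $\mathbb E b>0$ and $c>0$ almost surely. At least one of them has a density of bounded variation on $\mathbb R$.

The laws of class R in [1], with uniform prizes and costs in $\{1,2,4\}$, satisfy (H). So do equal prizes with uniform costs. Some regularity is necessary: if $b=c=1$, the optimal tree jumps at $\lambda=1$ from one vertex to a spanning tree of the giant component.

We write $|T|$ for the number of vertices of $T$, and "whp" for "with probability tending to 1 as $n\to\infty$".

## III.THE CAVITY EQUATION AWAY FROM THE ROOT

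### A. Max-Sum fields

Take the Max-Sum equations of [1] with unbounded depth, in a region that offers no path to the root. In the notation of that paper the fields $A_{ji}$ equal $-\infty$. Only the difference $X_{j\to i}=E_{ji}-D_{ji}$ remains, and it obeys
$$X_{j\to i}=\Big(\lambda b_j-c_{ij}+\sum_{l\in\partial j\setminus i}X_{l\to j}\Big)_+ .$$
This is the gain from attaching to $i$ the best branch through $j$. On the random graph the corresponding distributional equation is
$$X\overset{d}{=}Z_+,\qquad Z=\lambda b-c+\sum_{l=1}^N X_l. \tag{1}$$
Here $N$ is Poisson with mean $d$, the $X_l$ are copies of $X$, and all these variables are independent.

**Definition 2.** Let $\lambda_c$ be the supremum of the $\lambda$ for which (1) has an almost surely finite solution. The *defect* of the equation is
$$\Delta(\lambda)=\inf_X\int_0^\infty\big|\mathbb P(X>x)-\mathbb P(Z>x)\big|\,dx ,$$
where $X$ ranges over nonnegative integrable variables and $Z$ is built from $X$ as in (1).

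### B. The critical solution

**Theorem 3.** *Assume (H). Then $0<\lambda_c<\infty$, and at $\lambda_c$ equation (1) has exactly one finite solution in law. For this solution there are $\theta_c,\sigma>0$ such that*
$$d\,\mathbb E e^{(\theta_c-z)Z}=1+\sigma z^{3/2}+o(z^{3/2})\qquad(z\downarrow0). \tag{2}$$
*The density of $X$ is asymptotic to $\frac{3\sigma}{4d\sqrt\pi}\,x^{-5/2}e^{-\theta_cx}$ as $x\to\infty$.*

### C. The constant $K$

By (2), $d\,e^{\theta_cx}\,\mathbb P(Z\in dx)$ is a centered probability law. Let $(R_t)$ be the random walk with this step law, and let $\tau$ be its first time in $(-\infty,0]$. For $x>0$ put $v(x)=x-\mathbb E[R_\tau\mid R_0=x]$. Define
$$\beta=\theta_c\,d\;\mathbb E\big[b\,e^{\theta_cZ}v(Z);\,Z>0\big]\in(0,\infty),$$
where $b$ is the prize that appears in $Z$.

The universal part of $K$ comes from the entire function
$$h(A,B)=\sum_{j,l\ge0}\binom{1/2}{j+l}\binom{j+l}{j}\frac{A^jB^l}{\Gamma(2j+3l-3/2)}=\frac1{2\pi i}\int e^\zeta\sqrt{\zeta^3+A\zeta+B}\,d\zeta. \tag{3}$$
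The integral is over a Hankel contour passing outside the roots, and $h(0,0)=3/(4\sqrt\pi)$. Put
$$\kappa=\sup\{t:\ \text{for some } B\in\mathbb R,\ h(s^2,Bs^3)>0\text{ for all }s\in[0,t]\}.$$
Lemma 13 shows that $0<\kappa<\infty$. Finally, let
$$K=\kappa\,\frac{\theta_c\,\sigma}{\sqrt{2\beta}} .$$

## IV. THRESHOLD AND CRITICAL BEHAVIOR

The main result is the following. The theorems are proved in the appendices.

**Theorem 4.** *Assume (H).*

*(a) If $\lambda\le\lambda_c$, then $\Pi_n(\lambda)/n$ and $M_n(\lambda)/n$ tend to $0$ in probability. If $\lambda>\lambda_c$, then whp $\Pi_n(\lambda)/n$ and $|T^*|/n$ exceed a positive constant.*

*(b) For every $\delta>0$ there is $\varepsilon_0>0$ with the following property. For each fixed $\varepsilon\in(0,\varepsilon_0)$ and $\lambda=\lambda_c+\varepsilon$, whp all three of $\Pi_n(\lambda)$, $|T^*|$ and $M_n(\lambda)$ lie between*
$$n\,e^{-(K+\delta)/\sqrt\varepsilon}\qquad\text{and}\qquad n\,e^{-(K-\delta)/\sqrt\varepsilon}.$$

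*(c) In (b), a tree whose profit meets the lower bound is found whp by an algorithm of expected running time $O(n)$. The algorithm and the implied constant depend on the model, $\varepsilon$ and $\delta$.*

In particular, the density of the optimal tree vanishes faster than every power of $\lambda-\lambda_c$.

The lower bound combines two further results. Call a subtree *$k$-rich* if it has nonnegative profit and at least $k$ but fewer than $3k$ edges. Let $\nu_k$ be the largest number of vertex-disjoint $k$-rich trees.

**Theorem 5.** *Assume (H). For every fixed $\lambda>0$ and $k\ge1$, as $n\to\infty$,*
$$\Delta(\lambda)\le 12\lambda k^3\,\frac{\mathbb E\nu_k}{n}+\lambda k\,\mathbb E(N+1-k)_++o(1).$$

**Theorem 6.** *Assume (H). As $\varepsilon\downarrow0$, $\ \Delta(\lambda_c+\varepsilon)=\exp[-(K+o(1))/\sqrt\varepsilon\,]$.*

To prove Theorem 5 we delete a greedy packing of rich trees, which makes all remaining fields bounded. Adding a vertex changes the packing only if the new vertex belongs to it. Hence the empirical law of the fields solves (1) up to an error controlled by the density of the packing.

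To prove Theorem 6 we show that, for each small $\varepsilon$, the signed solutions near the critical one form a one-parameter family. Their densities are of order $x^{-5/2}e^{-\theta_cx}$, modulated by $h$. The best of them stays positive up to $x\sim K/(\theta_c\sqrt\varepsilon)$. Truncating it there also gives the upper bound in Theorem 4.

## V. DISCUSSION

The cavity equation determines the threshold and the leading critical behavior of the PCST problem for all laws satisfying (H). The exponent $1/2$, the tail exponent $5/2$ and the function $h$ are common to all of them. The laws enter only through $\lambda_c,\theta_c,\sigma,\beta$, for which we give no closed forms.

The results concern the optimization problem. They do not assert that the algorithm of [1] converges, or that the replica symmetric prediction gives the exact profit above $\lambda_c$. We take $n\to\infty$ before $\varepsilon\to0$, and we do not determine the subexponential prefactor. Poisson degrees and bounded costs are both used, so the complete graph model of [4, 5] is not covered.

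## APPENDIX A: THE CRITICAL SOLUTION

All statements are covariant under rescaling of prizes and costs, so we assume $b,c\le1$. (In Theorem 5, as stated, $\lambda$ is measured in units where $b\le 1$; in general the factor $\lambda$ on the right stands for $\lambda\|b\|_\infty$.) Constants $C$ may depend on the model and on parameters declared fixed, but not on $\varepsilon$ or $n$.

For a finite signed measure or a function $W$, write
$$\langle W\rangle=\int W,\qquad \bar W(x)=W((x,\infty)),\qquad \hat W(\theta)=\int e^{\theta x}W(dx).$$
For $W$ on $(0,\infty)$ put $\mathrm{CP}(W)=e^{-\langle W\rangle}\sum_{j\ge0}W^{*j}/j!$. When $W\ge0$, this is the law of the sum of the points of a Poisson process of intensity $W$.

Let $\pi_\lambda$ be $d$ times the law of $\lambda b-c$. For $\lambda>0$ it is a density on $[-1,\lambda]$. By (H), for $\lambda$ in a compact subset of $(0,\infty)$ its variation is bounded and $\|\pi_\lambda-\pi_{\lambda'}\|_1\le C|\lambda-\lambda'|$. Put
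$$U=\pi_\lambda*\mathrm{CP}(W),\qquad u=\hat U,\qquad \Phi_\lambda W=U|_{(0,\infty)},\qquad U_-=U|_{(-\infty,0]} .$$
Solutions of (1) correspond to finite nonnegative fixed points of $\Phi_\lambda$, through $W=d\,\mathbb P(X\in\cdot)|_{(0,\infty)}$.

For nonnegative measures write $W\preceq W'$ if $\bar W\le\bar W'$, and put $\operatorname{dist}(W,W')=\int_0^\infty|\bar W-\bar W'|$. Couple two Poisson processes by applying the inverse tail functions to one unit-rate process. Their sums then differ in $L^1$ by at most $\operatorname{dist}(W,W')$. This coupling shows that $\Phi_\lambda W$ is increasing in $W$ and $\lambda$, and that
$$\|\Phi_\lambda W-\Phi_\lambda W'\|_1+\operatorname{dist}(\Phi_\lambda W,\Phi_\lambda W')\le C\operatorname{dist}(W,W'). \tag{4}$$

Since $\pi_\lambda$ is a density, weak convergence of $W$ and convergence of $\lambda>0$ imply $L^1$ convergence of $\Phi_\lambda W$. It follows that, if a fixed point exists at $\lambda$, iteration from $0$ gives a least fixed point at every $\lambda'\le\lambda$.

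The functions
$$Q(\theta)=\hat\pi_\lambda(\theta)\exp\big(1-\langle W\rangle-\hat U_-(\theta)\big),\qquad J=1-Q$$
are entire, because $\pi_\lambda$ and $U_-$ have compact support. We always have $u=\hat\pi_\lambda e^{\hat W-\langle W\rangle}$. At a fixed point, signed or not, we also have $\hat W=u-\hat U_-$. Hence, wherever the transforms converge,
$$u\,e^{1-u}=Q. \tag{5}$$
Near $u=1$ this reads $\chi(u-1)^2=2J$, where $\chi(t)=t+O(t^2)$ is the analytic square root of $2(1-(1+t)e^{-t})$.

We use Landau's theorem [16, Ch. II]: the Laplace transform of a nonnegative measure is singular at the real boundary point of its half-plane of convergence.

**Lemma 7.** *Let $W\ne0$ be a nonnegative fixed point, and let $\theta^*$ be the abscissa of convergence of $u$. Then $\log d\le\theta^*<\infty$, $u(\theta^*)=1$, and $u\le d$ on $[0,\theta^*]$. If $u\ge1$ on $[0,\theta^*]$, then $J$ has a zero of order exactly three at $\theta^*$.*

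*Proof.* For $\theta\ge0$ we have $Q(\theta)\ge e^{-\theta}/C$, while $u(\theta)\ge e^{\theta/C}/C$. These bounds contradict (5) for large $\theta$, so $0\le\theta^*<\infty$. The limit $u(\theta^*)$ is finite, because $Q(\theta^*)>0$.

If $u(\theta^*)\ne1$, then (5) continues $u$ analytically across $\theta^*$, contrary to Landau's theorem. So $1=u(\theta^*)\ge de^{-\theta^*}$. Convexity and $u(0)=d$ give $u\le d$.

Let $k$ be the order of the zero of $J$ at $\theta^*$. It is odd, since otherwise $u=1+\chi^{-1}(\pm\sqrt{2J})$ would again be analytic there. Suppose that $u\ge1$. Then $u(\theta^*-z)-1$ is of order $z^{k/2}$. It is at most $Cz$ by convexity. It is at least $z^2/C$, because $u''$ is bounded below and $u$ is minimal at $\theta^*$. Thus $2\le k\le4$, and $k=3$. ∎

**Lemma 8.** *Suppose that a nonnegative fixed point at $\lambda\ge0$ has $u(\theta)<1$ for some $\theta>0$. Then $\lambda<\lambda_c$.*

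*Proof.* Take $\lambda'>\lambda$ and iterate $\Phi_{\lambda'}$ from $W^0=W$. The iterates increase. Put $w_t=\theta\int_0^\infty e^{\theta x}(\bar W^t-\bar W)\,dx$. The measure $\pi_{\lambda'}*\mathrm{CP}(W^t)$ has the same mass as $U$ and a larger tail on all of $\mathbb R$. Extending the integral to $\mathbb R$ therefore gives
$$w_{t+1}\le u(\theta)\big(e^{\theta(\lambda'-\lambda)+w_t}-1\big).$$
Since $w_0=0$ and $u(\theta)<1$, the sequence is bounded when $\lambda'-\lambda$ is small. The iterates then converge to a fixed point. ∎

### 1. Proof of Theorem 3

If $W=0$ is a fixed point, then $\lambda b-c<0$ almost surely. So $u(\theta)\to0$ as $\theta\to\infty$, and Lemma 8 applies. In particular $\lambda_c>0$.

If $\mathbb E(\lambda b-c)\ge0$, any fixed point is nonzero and has $u\ge\hat\pi_\lambda\ge d$ on $[0,\infty)$, contradicting Lemma 7. Thus $\lambda_c<\infty$, and $\mathbb E(\lambda b-c)<0$ whenever a solution exists.

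The least fixed points increase with $\lambda$, and they have a uniform exponential moment by Lemma 7. They converge to a fixed point at $\lambda_c$. Let $W_c$ be the least fixed point there, with transform $u_c$ and abscissa $\theta_c$. By Lemma 8, $W_c\neq0$ and $u_c\ge1$. Lemma 7 then gives (2). Strict convexity gives $u_c>1$ on $[0,\theta_c)$.

Any other fixed point satisfies $W\succeq W_c$, so $u\ge u_c$ on $[0,\infty)$. Since $u(\theta^*)=1$, we must have $\theta^*=\theta_c$ and $u(\theta_c)=u_c(\theta_c)$. The tails are ordered, so $W=W_c$.

The asymptotic density is the case $\varepsilon=\mu=0$ of Lemma 11 below, whose proof uses only the facts just established. ∎

## APPENDIX B: SIGNED SOLUTIONS ABOVE THE THRESHOLD

The subscript $c$ marks critical objects. We write
$$z=\theta_c-\theta,\qquad a=2\beta\varepsilon/\sigma^2,\qquad\text{so that}\qquad K/\sqrt\varepsilon=\theta_c\kappa/\sqrt a .$$
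We have $2J_c=\sigma^2z^3+O(z^4)$. Fix $y_0>0$ so small that, on $|z|\le2y_0$, the ratio $2J_c/(\sigma^2z^3)$ is close to 1 and $\sqrt{2J_c}$ lies well inside the domain of $\chi^{-1}$.

Since $e^{\theta_cx}U_c$ is a probability density, $\sup|u_c|<1$ on $\{\Re z=0,\ |\Im z|\ge y_0\}$. The map $u\mapsto ue^{1-u}$ is univalent on the open unit disc. By uniform continuity we can therefore fix $r_0<1$ and $0<\eta\ll\min(y_0,\theta_c)$ so that, for $|\Im z|\ge y_0$,
$$|u_c|\le r_0\ \text{ if }0\le\Re z\le\eta,\qquad Q_c\in\{ue^{1-u}:|u|\le r_0\}\ \text{ if }|\Re z|\le\eta. \tag{6}$$

Put $\theta_1=\theta_c-\eta$ and $\mathcal E=L^1((0,\infty),e^{\theta_1x}dx)$, with norm $\|\cdot\|$. Its elements are extended by zero to $\mathbb R$. Their tails on $(0,\infty)$ again belong to $\mathcal E$. Define
$$\mathcal LF=F-(U_c*F)1_{(0,\infty)}.$$

We use Krein's theorem [17]. Let $k\in L^1(\mathbb R)$, and suppose that $1-\int e^{itx}k(x)dx$ never vanishes and has winding number $-1$ as $t$ increases through $\mathbb R$. Then $F\mapsto F-(k*F)1_{(0,\infty)}$ maps $L^1(0,\infty)$ onto itself and has a one-dimensional kernel.

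**Lemma 9.** *The operator $\mathcal L:\mathcal E\to\mathcal E$ is onto and has a one-dimensional kernel. If $0\ne F\in\ker\mathcal L$ and $F_-=(U_c*F)1_{(-\infty,0)}$, then $\hat F_-(\theta_c)\ne0$.*

*Proof.* Follow $u_c-1$ upward along $\Re z=\eta$. For $|\Im z|\le y_0$ it equals $\sigma z^{3/2}$ up to a small relative error. Its argument thus passes from about $-3\pi/4$ through $0$ to about $3\pi/4$. On the rest of the line it has negative real part by (6), and it tends to $-1$ at both ends.

The winding number is therefore $+1$ in $\Im z$, and $-1$ in $\Im\theta$. Krein's theorem applies to $k=e^{\theta_1x}U_c$.

Let $\varphi(x)=e^{-\theta_cx}1_{x>0}$, which lies in $\mathcal E$. Convolving $F-U_c*F=-F_-$ with $\varphi$ gives $\mathcal L(\varphi*F)=-\hat F_-(\theta_c)\varphi$. The function $\varphi*F$ has transform $\hat F/z$, so it is not proportional to $F$. It cannot lie in the kernel, and hence $\hat F_-(\theta_c)\ne0$. ∎

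The definitions of $\Phi$ and $J$ make sense for any $(\pi,W)\in L^1[-1,\lambda_c+1]\times\mathcal E$. Both are smooth in $(\pi,W)$, where $J$ is given the supremum norm on any fixed vertical strip.

**Lemma 10.** *The map $\Theta(\pi,W)=(\pi,\ W-\Phi W,\ 2J(\theta_c)/\sigma^2)$ is a diffeomorphism near $(\pi_c,W_c)$. For small $\varepsilon\ge0$ and $\mu\in\mathbb R$, let $W_{\varepsilon,\mu}$ be the signed fixed point with $\Theta=(\pi_{\lambda_c+\varepsilon},0,\mu)$. Its function $J$ satisfies, for $|z|\le2y_0$,*
$$2J/\sigma^2=z^3+az+\mu+o(\varepsilon)|z|+O\big(|\mu z|+\varepsilon|z|^2+|z|^4\big). \tag{7}$$

*Proof.* **Linearization.** Let $(\dot\pi,\dot W)$ solve the linearized fixed point equation, with $\langle\dot\pi\rangle=0$. Thus $\dot W=\dot U|_{(0,\infty)}$, where
$$\dot U=\dot\pi*\mathrm{CP}(W_c)+U_c*(\dot W-\langle\dot W\rangle\delta_0).$$
Let $F\in\mathcal E$ be the tail of $\dot W$, and let $g$ be the tail of $\dot\pi*\mathrm{CP}(W_c)$. The tail of $\dot U$ is $g+U_c*F$, so
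$$\mathcal LF=g1_{(0,\infty)}.$$

Put $F_-=(g+U_c*F)1_{(-\infty,0)}$. The variation of $\langle W\rangle+\hat U_-(\theta)$ is $\int e^{\theta\min(x,0)}\dot U(dx)=\theta\hat F_-(\theta)$. The variation of $\log\hat\pi$ is $\theta\hat g/u_c$. Hence
$$\dot J=\theta\,Q_c\,\big(\hat F_--\hat g/u_c\big),\qquad 0<\theta\le\theta_c. \tag{8}$$

**Invertibility.** The operator $I-D_W\Phi$ differs from $\mathcal L$ by an operator of rank one, so it is Fredholm of index one. Taking tails embeds its kernel in $\ker\mathcal L$. It is therefore onto, with a one-dimensional kernel. By (8) and Lemma 9, $\dot J(\theta_c)\neq0$ for nonzero elements of this kernel. The inverse function theorem now applies to $\Theta$.

**Dependence on $\varepsilon$.** Take $\dot\pi=\pi_{\lambda_c+\varepsilon}-\pi_c$, and choose the linearized solution with $\dot J(\theta_c)=0$. Here
$$g(x)=d\,\mathbb P(Z\le x<Z+\varepsilon b).$$
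Let $F_1=\sum_{j\ge0}(I-\mathcal L)^j(g1_{(0,\infty)})$. Then $e^{\theta_cx}F_1(x)$ is the occupation density before time $\tau$ of the walk $R$, started from the measure $e^{\theta_cx}g(x)1_{x>0}\,dx$.

Let $H_+$ and $H_-$ be the absolute values of the ascending and descending ladder heights of $R$. Note that $H_-\le1$. Let $V_-$ be the renewal measure of $H_-$, including its atom at $0$. Splitting a path at its minimum and using duality [18, XII.2] gives, for $z>0$,
$$\hat F_1=\frac{I(z)}{1-\mathbb Ee^{-zH_+}},\qquad I(z)=\int_0^\infty g(x)e^{\theta_cx}\int_{[0,x)}e^{-z(x-y)}V_-(dy)\,dx .$$
Wald's identity gives $\mathbb EH_-\cdot V_-([0,x))=v(x)\le x+1$. Since the steps of $R$ are integrable, $I(0)<\infty$. Thus $F_1\in\mathcal E$ and $\mathcal LF_1=g1_{(0,\infty)}$.

The Wiener–Hopf factorization [18, XVIII.3] reads
$$1-u_c=(1-\mathbb Ee^{-zH_+})(1-\mathbb Ee^{zH_-}).$$
It extends from the imaginary axis to $\Re z\ge0$, because the steps are bounded below. With $F_{1,-}=(g+U_c*F_1)1_{(-\infty,0)}$ we obtain, as $z\downarrow0$,
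$$\hat F_{1,-}-\hat g=(u_c-1)\hat F_1=z\int_0^\infty g(x)e^{\theta_cx}v(x)\,dx+o(z).$$
Also $\hat g-\hat g/u_c=O(z^{3/2})$.

The difference $F-F_1$ lies in $\ker\mathcal L$. By (8) and Lemma 9, the condition $\dot J(\theta_c)=0$ forces $F=F_1$. The coefficient of $z$ in $\dot J$ is therefore
$$\theta_c\,d\;\mathbb E\int_Z^{Z+\varepsilon b}e^{\theta_cx}v(x)1_{x>0}\,dx=(\beta+o(1))\varepsilon .$$
The last step is dominated convergence: $v$ is monotone and $Z$ has a density.

**Expansion.** By smoothness and $\|\dot\pi\|_1=O(\varepsilon)$, we have $J=J_c+\dot J+O(|\mu|+\varepsilon^2)$ and $\dot J=O(\varepsilon)$, uniformly on a fixed disc. The constant term of $2J/\sigma^2$ is exactly $\mu$. Cauchy's estimates give (7). ∎

**Lemma 11.** *Fix $A_0>0$. As $x\to\infty$, uniformly over $\varepsilon\ge0$ and $\mu$ with $ax^2\le A_0$ and $|\mu|x^3\le A_0$,*
$$W_{\varepsilon,\mu}(x)=\sigma x^{-5/2}e^{-\theta_cx}\big(h(ax^2,\mu x^3)+o(1)\big).$$

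*Proof.* We use a contour as in [19]. As $x\to\infty$, the constraints force $\varepsilon,\mu\to0$. So $u\to u_c$ uniformly on $\Re z=\eta$, and $Q\to Q_c$ uniformly on vertical strips. We continue $u$ from that line in two steps.

On $\{|\Re z|\le\eta,\ |\Im z|\ge y_0\}$, let $u$ be the root of (5) in the unit disc. By (6) it is analytic and agrees with the original $u$ on $\Re z=\eta$. It satisfies
$$|u-Q/e|\le C|Q|^2\le C(1+|\Im z|)^{-2},$$
because $\pi_\lambda$ has bounded variation.

Next, by (7) there is $M=M(A_0)$ such that $|2J/(\sigma^2z^3)-1|\le1/2$ on $M/x\le|z|\le2y_0$. On this annulus, slit along the negative axis, put $u=1+\chi^{-1}(\sqrt{2J})$, using the branch close to $\sigma z^{3/2}$. This agrees with the original $u$ on $\Re z=\eta$: both solve (5) and both are close to $u_c$, which stays away from 1 there. The two continuations agree on their overlap by the identity theorem.

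The function $Q$ is the transform of a measure supported in $(-\infty,\lambda]$. For $x>\lambda$, Fourier inversion therefore gives a continuous version
$$e^{\theta_cx}W_{\varepsilon,\mu}(x)=\frac1{2\pi i}\int_{\Re z=\eta}(u-Q/e)\,e^{zx}dz .$$
Deform the contour as follows. Follow $\Re z=-\eta$ up to $-\eta-iy_0$, and go radially to the circle $|z|=M/x$. Go around this circle through the positive axis, and continue symmetrically.

The vertical parts contribute $O(e^{-\eta x})$. On the remaining part,
$$u-Q/e=(1-Q/e)+\sqrt{2J}+O(|z|^3).$$
The first term is entire and contributes $O(e^{-\eta x})$. The last contributes $O(x^{-4})$. In the middle term substitute $z=\zeta/x$. Then (7), (3) and dominated convergence give the claim. ∎

**Lemma 12.** *For fixed $L$, we have $W_{\varepsilon,\mu}>0$ almost everywhere on $(0,L]$ when $\varepsilon$ and $\mu$ are small.*

*Proof.* Since $\mathbb E(\lambda_cb-c)<0$, the measure $\pi_c$ charges $(-\infty,-\gamma)$ for some $\gamma>0$. If $W_c>0$ almost everywhere on $(x_0,\infty)$, then $\pi_c*W_c>0$ on $[x_0-\gamma,\infty)$. Also $W_c\ge e^{-\langle W_c\rangle}\pi_c*W_c$ on $(0,\infty)$. Lemma 11 supplies an initial $x_0$. After finitely many steps we find that the continuous function $\pi_c*W_c$ is positive on $[0,\infty)$.

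Let $\omega$ be $\mathrm{CP}(W_{\varepsilon,\mu})$ with its atom at $0$ removed. Then $W_{\varepsilon,\mu}\ge\pi_\lambda*\omega$ on $(0,\infty)$. Both factors converge in $L^1$ and $\pi_\lambda$ is uniformly bounded, so the convolution converges uniformly. Its limit is at least $e^{-\langle W_c\rangle}\pi_c*W_c$. ∎

**Lemma 13.** *We have $0<\kappa<\infty$. If $A\ge0$, $(A,B)\ne(0,0)$ and $\delta>0$, then there is $t>0$ with $h(At^2,Bt^3)<0$ and $t\sqrt A<\kappa+\delta$.*

*Proof.* Put $q(z)=z^3+Az+B$ and $f(t)=t^{-5/2}h(At^2,Bt^3)$. With its singular powers read as finite parts, $f$ is a distribution on $[0,\infty)$. By (3), its Laplace transform is $\sqrt{q(z)}$ for large $z$. So the locally integrable function $t^2f$ has transform $(\sqrt q)''$.

The polynomial $q$ has exactly one real root $r$, and this root is simple. If $f\ge0$, Landau's theorem shows that the transform of $t^2f$ converges, and is nonnegative, for all $z>r$. But $(\sqrt q)''\to-\infty$ as $z\downarrow r$. Hence $f$ takes negative values. This settles the case $A=0$.

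Clearly $\kappa>0$. Suppose that $h(s^2,B_js^3)>0$ on $[0,t_j]$ with $t_j\to\infty$. Pass to a subsequential limit, first rescaling $s$ by $|B_j|^{1/3}$ if $|B_j|\to\infty$. This produces a nonnegative $f$ with parameters $(1,B)$ or $(0,\pm1)$, which is impossible. So $\kappa<\infty$.

If $A>0$, the first zero $t_0$ of $f$ satisfies $t_0\sqrt A\le\kappa$. It remains to show that $f'(t_0)\neq0$. The distribution $f*f$ has the polynomial transform $q$, so it vanishes on $(0,\infty)$. If $f(t_0)=f'(t_0)=0$, then $f(t)f(t_0-t)$ is integrable at both ends of $(0,t_0)$, and the finite parts are ordinary integrals. This gives
$$0=(f*f)(t_0)=\int_0^{t_0}f(t)f(t_0-t)\,dt>0,$$
a contradiction. ∎

## APPENDIX C: THE DEFECT

In this appendix $\lambda=\lambda_c+\varepsilon$ and $\Phi=\Phi_\lambda$. The quantity $d\Delta(\lambda)$ is the infimum of $\operatorname{dist}(W,\Phi W)$ over nonnegative $W$ with mass at most $d$ and finite first moment.

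**Lemma 14.** *Fix $0<t<\kappa$ and put $m=t/\sqrt a$. For small $\varepsilon$ there is a nonnegative measure $W'$ with $\hat W'(\theta_c)\le C$ such that $W'$ and $\Phi W'$ have the same tail on $[0,m)$.*

*Proof.* Choose $t'>t$ and $B$ with $h(s^2,Bs^3)>0$ on $[0,t']$. Let $W=W_{\varepsilon,\mu}$ with $\mu=Ba^{3/2}$. By Lemma 11 there is a fixed $L$ such that

- $W\ge x^{-5/2}e^{-\theta_cx}/C$ on $[L,\,mt'/t]$;
- $|W|\le Cx^{-5/2}e^{-\theta_cx}$ on $[L,\,2m\theta_c/\theta_1]$.

Beyond the second interval, $|W|$ has mass at most $\|W\|e^{-2\theta_cm}$. On $(0,L]$ the density $W$ is positive by Lemma 12. Hence $0<\bar W(m+1)\le Ce^{-\theta_cm}$ for small $\varepsilon$. Put
$$W'=W1_{(0,m+1)}+\bar W(m+1)\,\delta_{m+1}.$$
Then $W'\ge0$ and $\hat W'(\theta_c)\le C$.

The measures $W$ and $W'$ have equal mass, so $\mathrm{CP}(W)=\mathrm{CP}(W')$ on $[0,m+1)$. After convolution with $\pi_\lambda$, the two measures agree on $(-\infty,m)$ and both have mass $d$. Thus $\overline{\Phi W'}=\overline{\Phi W}=\bar W=\bar W'$ on $[0,m)$. ∎

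The bound on $\hat W'(\theta_c)$ also bounds the transform of $\Phi W'$ at $\theta_c$. Therefore
$$\int_m^\infty\big(\bar W'+\overline{\Phi W'}\big)\le Ce^{-\theta_cm}. \tag{9}$$

### 1. Proof of Theorem 6

Lemma 14 and (9) give the upper bound, on letting $t\uparrow\kappa$.

For the lower bound, fix $\delta>0$ and put $m=(\kappa+2\delta)/\sqrt a$. Suppose that along a sequence $\varepsilon\to0$ there are admissible $W$ with $\operatorname{dist}(W,\Phi W)\le e^{-\theta_cm}$. Replacing $W$ by $\Phi W$ and using (4), we may assume that $W$ is a density and that
$$\|W-\Phi W\|_1+\operatorname{dist}(W,\Phi W)\le Ce^{-\theta_cm}. \tag{10}$$

**Step 1: $W\to W_c$ in $L^1$.** Since $Z_+\ge Z$, we have $\int_0^\infty\overline{\Phi W}\ge d\,(\int_0^\infty\bar W-1)$. As $d>1$, (10) bounds the first moments of the measures $W$, so they are tight. By (10) and the continuity of $\Phi$, every weak subsequential limit is a fixed point at $\lambda_c$ and is approached in $L^1$. By uniqueness, this limit is $W_c$.

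**Step 2: exponential moments.** Fix $\theta\in(\theta_1,\theta_c)$. We claim that
$$\int_0^me^{\theta x}\bar W(x)\,dx\le C. \tag{11}$$
For $L\ge1$, let $U^L$ be the restriction to $[-1,L]$ of $e^{-\bar W(L)}\,\pi_\lambda*\mathrm{CP}(W1_{(0,L]})$. Keeping only the event that exactly one Poisson point exceeds $L$, we get
$$\overline{\Phi W}(x)\ge\int\bar W(x-s)\,U^L(ds),\qquad x\ge2L. \tag{12}$$

Recall that $u_c>1$ on $[0,\theta]$. By Dini's theorem and Step 1, we can fix $L$ and $\gamma>0$ so that $\hat U^L\ge1+2\gamma$ on $[0,\theta]$ for small $\varepsilon$.

Define a bounded function $\psi$ by $\psi(0)=1$ and the following rule. Its logarithmic derivative equals $\theta$ up to $m$, decreases linearly to $0$ on $[m,m+L']$, and is $0$ afterwards. Since $|(\log\psi)''|\le\theta/L'$, a large fixed $L'$ ensures that
$$\int\psi(y+s)\,U^L(ds)\ge(1+\gamma)\psi(y)\qquad\text{for all }y.$$
Also $\psi\le Ce^{\theta m}$. Integrating (12) against $\psi$ and using (10),
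$$(1+\gamma)\int_{3L}^\infty\psi\bar W\le\int_{2L}^\infty\psi\,\overline{\Phi W}\le\int_{2L}^\infty\psi\bar W+C .$$
All these integrals are finite, so (11) follows.

**Step 3: a nearby signed solution.** Put $W^\flat=W1_{(0,m]}$. By (11), $\hat W^\flat(\theta)\le C$ and $\bar W(m)\le Ce^{-\theta m}$. Together with Step 1, this gives $W^\flat\to W_c$ in $\mathcal E$. Moreover,
$$\|W^\flat-\Phi W^\flat\|\le Ce^{-(\theta-\theta_1)m}.$$
On $(0,m]$ this follows from (10) and $\|\Phi W-\Phi W^\flat\|_1\le2d\bar W(m)$. On $(m,\infty)$ it follows because the transform of $\Phi W^\flat$ at $\theta$ is bounded.

Let $\mu$ be the last coordinate of $\Theta(\pi_\lambda,W^\flat)$, so that $\mu\to0$. The map $\Theta^{-1}$ is locally Lipschitz and $W^\flat\ge0$. Hence
$$\|\min(W_{\varepsilon,\mu},0)\|\le\|W_{\varepsilon,\mu}-W^\flat\|\le Ce^{-(\theta-\theta_1)m}. \tag{13}$$

**Step 4: its negative part is too large.** Put $\rho=\max(\sqrt a,|\mu|^{1/3})$, which tends to $0$. Along a subsequence, $(a/\rho^2,\mu/\rho^3)\to(A,B)\ne(0,0)$. Take $t$ from Lemma 13.

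By Lemma 11, $W_{\varepsilon,\mu}(x)\le-x^{-5/2}e^{-\theta_cx}/C$ on $[t/\rho,\,t/\rho+1]$. This interval eventually lies below $(\kappa+\delta)/\sqrt a$. Therefore
$$\|\min(W_{\varepsilon,\mu},0)\|\ge a^{5/4}\,e^{-\eta(\kappa+\delta)/\sqrt a}/C .$$
This contradicts (13), provided $\theta$ was chosen so close to $\theta_c$ that $(\theta-\theta_1)(\kappa+2\delta)>\eta(\kappa+\delta)$.

So $d\Delta(\lambda)\ge e^{-\theta_cm}$ for all small $\varepsilon$. Since $\delta$ is arbitrary, the theorem follows. ∎

## APPENDIX D: PROOFS ON THE RANDOM GRAPH

We use the local convergence in probability of $G(n,d/n)$, with independent marks, to the Poisson Galton–Watson tree [20, Ch. 2]. It gives a law of large numbers for uniformly integrable functions of neighborhoods of fixed radius.

### 1. Proof of Theorem 5

Give the edges independent uniform labels. Scan the $k$-rich trees in increasing order of their label sums, and accept each one that is vertex-disjoint from those already accepted. Let $S(G)$ be the set of covered vertices, and put
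$$\delta_n=\mathbb E|S(G)|/n\le3k\,\mathbb E\nu_k/n.$$
If $i\notin S(G)$, every tree through $i$ was rejected, so the scan of $G-i$ accepts the same trees. Thus
$$i\notin S(G)\quad\Longrightarrow\quad S(G-i)=S(G). \tag{14}$$

A tree with $e\ge3k$ edges splits, at a centroid, into two subtrees that share one vertex and have at least $e/3$ edges each. Their profits sum to at least the profit of the whole tree. By repeated splitting, every tree with nonnegative profit and at least $k$ edges contains a $k$-rich tree. Hence all trees of nonnegative profit in $G-S(G)$ have fewer than $k$ edges.

For $j\notin S(G)$, let $Y_j(G)\in[0,\lambda k]$ be the largest profit of a subtree of $G-S(G)$ containing $j$. For $j\in S(G)$ put $Y_j(G)=0$. With $\phi_x(y)=d\,\mathbb P(y-c>x)$, define a measure $W_G$ and its error $D_G$ by
$$\bar W_G(x)=\frac1{|G|}\sum_j\phi_x(Y_j(G)),\qquad D_G(x)=\bar W_G(x)-\overline{\Phi_\lambda W_G}(x)\qquad(x\ge0).$$

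Let $G'$ be $G$ without vertex $n$, and put
$$\tilde Y=\lambda b_n+\sum_{j\in\partial n}\big(Y_j(G')-c_{jn}\big)_+ .$$
Poisson approximation gives, uniformly in $x$ and $G'$,
$$\mathbb E[\phi_x(\tilde Y)\mid G']=\overline{\Phi_\lambda W_{G'}}(x)+o(1). \tag{15}$$

The event $n\notin S(G)$ has probability $1-\delta_n$. On this event, (14) has two consequences.

- We have $Y_j(G)=Y_j(G')$ for all $j$ at distance at least $k$ from $n$. The number of other vertices is bounded in probability. So $W_G-W_{G'}$ and $\Phi_\lambda W_G-\Phi_\lambda W_{G'}$ tend to zero in total variation, in probability.
- We have $Y_n(G)=\tilde Y$ unless a cycle of length at most $2k$ passes through $n$, which has probability $o(1)$. Indeed, deleting $n$ from a tree shows that $Y_n(G)\le\tilde Y$. Without such a cycle, the optimal trees of the neighbors are disjoint and can be joined through $n$.

Fix $\gamma>0$ and let $s(t)=\max(-1,\min(1,t/\gamma))$. Suppressing the argument $x$, and using exchangeability of the vertices in the first line and (15) in the third,
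$$\begin{aligned}
\mathbb E[s(D_G)\bar W_G]&=\mathbb E[s(D_G)\,\phi_x(Y_n(G))]\\
&\le\mathbb E[s(D_{G'})\,\phi_x(\tilde Y)]+2d\delta_n+o(1)\\
&=\mathbb E[s(D_{G'})\,\overline{\Phi_\lambda W_{G'}}]+2d\delta_n+o(1)\\
&\le\mathbb E[s(D_G)\,\overline{\Phi_\lambda W_G}]+4d\delta_n+o(1).
\end{aligned}$$
Since $|t|\le ts(t)+\gamma$ and $\gamma$ is arbitrary, we get $\mathbb E|D_G(x)|\le4d\delta_n+o(1)$, uniformly in $x$.

Integrate this bound over $[0,\lambda k^2]$. Beyond that point $\bar W_G$ vanishes. The variable $Z$ built from $W_G$ is at most $\lambda k(N+1)$, so the remaining integral of $|D_G|$ is at most $d\lambda k\,\mathbb E(N+1-k)_+$. Finally, $d\Delta(\lambda)\le\int_0^\infty|D_G|$ for every realization. ∎

### 2. Two properties of the graph

**Lemma 15.** *There is $c_0>0$ such that whp every subtree with $|T|\ge2\log n$ has $c(T)\ge c_0|T|$.*

*Proof.* Choose $c_0$ with $\mathbb Ee^{-c/c_0}\le e^{-3}/d$. The expected number of subtrees on $s$ vertices is at most $n(ed)^s$. Each costs less than $c_0s$ with probability at most $e^s(e^3d)^{1-s}$. The product is at most $Cne^{-s}$, and we sum over $s\ge2\log n$. ∎

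**Lemma 16.** *There is $C_1$ with the following property. Fix a small $p>0$ and put $r=\lceil C_1\log(1/p)\rceil$. Whp a breadth-first search finds a subtree $T_0$ with $|T_0|\le pn$ such that at most $pn$ vertices both lie in components of size at least $r$ and are at distance more than $r$ from $T_0$.*

*Proof.* Process $\lfloor pn/(2d)\rfloor$ vertices by breadth-first search, restarting whenever the queue is empty. Let $T_0$ be the last search tree. Whp at most $pn$ vertices are discovered. Until that many are discovered, each step finds a binomial number of new vertices with mean at least $d(1-p)>1$. So whp the earlier trees contain $o(n)$ vertices and the final queue has at least $pn/C$ vertices. Here and below in this proof, $C$ does not depend on $p$.

Mark an undiscovered vertex if it has an edge to the queue. Given the search, the marks are independent and have probability $q\ge p/C$. The undiscovered graph is independent of them. Locally it is a Poisson tree of mean $d'\in[d(1-p),d]$.

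Let $y_t$ be the probability that this tree has a mark within depth $t$. Then
$$y_0=q,\qquad y_{t+1}=1-(1-q)e^{-d'y_t}.$$
Since $d'$ is bounded away from 1, the sequence grows geometrically until it reaches a constant. It then converges geometrically to its limit $y_\infty$, with rates independent of $p$. So $y_\infty-y_{r-1}\le p/4$ if $C_1$ is large.

A tree with no mark is almost surely finite. The probability that the tree is finite and has at least $r$ vertices is at most $Ce^{-r/C}\le p/4$. The law of large numbers completes the proof. ∎

### 3. Proof of Theorem 4

**Upper bound on the profit.** Let $\lambda=\lambda_c+\varepsilon$, and take $m$ and $W'$ from Lemma 14. Run a capped Max-Sum iteration on $G$, starting from $X^0=0$:
$$Z^{s+1}_{j\to i}=\lambda b_j-c_{ij}+\sum_{l\in\partial j\setminus i}X^s_{l\to j},\qquad X^{s+1}_{j\to i}=\min\big((Z^{s+1}_{j\to i})_+,m\big).$$
The fields increase with $s$.

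Fix an integer $D$ and a subtree $T$, rooted anywhere. Some residue class of depths modulo $D$ contains at most $n/D$ vertices of $T$. Mark these vertices. For a non-root vertex $j$ with parent $i$, define from the leaves upward
$$z_j=\lambda b_j-c_{ij}+\sum_{l\text{ unmarked child of }j}x_l,\qquad x_j=\min((z_j)_+,m).$$
Fewer than $D$ generations below $j$ contribute to $z_j$, so $z_j\le Z^D_{j\to i}$.

Sum the inequalities $z_j\le x_j+(z_j-m)_+$. All the terms $x_j$ cancel, except those of marked vertices and of children of the root. This gives
$$P_\lambda(T)\le\sum_{j\to i}(Z^D_{j\to i}-m)_++\frac{mn}D+\lambda+m\max_j|\partial j|,$$
where the sum is over all directed edges of $G$.

The last two terms are $o(n)$ whp. Since $Z^D_{j\to i}\le\lambda+m|\partial j|$, the law of large numbers applies to the sum. Divided by $n$, it converges in probability to $\int_m^\infty\overline{\Phi W^{D-1}}$. Here $W^0=0$, and $W^{s+1}$ is $\Phi W^s$ with its mass above $m$ moved to $m$.

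Lemma 14 and induction give $W^s\preceq W'$ for all $s$. By (9), taking $D$ large, whp $\Pi_n(\lambda)\le Cne^{-\theta_cm}$. Since $t<\kappa$ was arbitrary, this is the upper bound on $\Pi_n$ in (b).

**Lower bound on the profit.** Put
$$\lambda'=\lambda_c+\varepsilon-\varepsilon^2,\qquad k=\lceil\varepsilon^{-3}\rceil,\qquad p=e^{-(K+\delta)/\sqrt\varepsilon},$$
and consider trees that are $k$-rich at $\lambda'$. For small $\varepsilon$, the Poisson term in Theorem 5 is at most $e^{-k}$. Theorems 5 and 6 then give $\mathbb E\nu_k\ge6kpn$ for large $n$.

Changing the prize and the edges at one vertex changes $\nu_k$ by at most one. By the bounded differences inequality, whp $\nu_k\ge3kpn$. Every $k$-rich tree meets any maximal disjoint family of such trees, and each member of the family has at most $3k$ vertices. So every maximal family has at least $pn$ members.

Take such a family and apply Lemma 16, in which $r=O(\varepsilon^{-1/2})$ is smaller than $k$. All but at most $pn/k$ members come within distance $r$ of $T_0$. Keep these $j\ge pn/2$ members and join each to $T_0$ by a shortest path. Let $T$ be a spanning tree of the union that contains the kept trees. Then $|T|\ge kj$ and
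$$P_{\lambda'}(T)\ge-(rj+pn)\ge-(r+2)|T|/k\ge-C\varepsilon^{5/2}|T| .$$
With Lemma 15, this gives $\lambda'b(T)\ge c_0|T|/2$. For small $\varepsilon$ we conclude that
$$P_{\lambda_c+\varepsilon}(T)=P_{\lambda'}(T)+\varepsilon^2b(T)\ge\varepsilon^2|T|/C\ge pn .$$

For fixed $k$, the expected number of subtrees with at most $3k$ edges is $O(n)$, and they can be listed in expected linear time. The remaining steps are a greedy scan and graph searches. This proves (c).

**Sizes.** For every $\lambda>0$ we have $\Pi_n(\lambda)/\lambda\le|T^*|\le M_n(\lambda)$. By Lemma 15, whp every tree with nonnegative profit and $|T|\ge2\log n$ has $\lambda b(T)\ge c_0|T|$. Evaluating its profit at $\lambda+\varepsilon^2$ gives
$$M_n(\lambda)\le2\log n+\frac{\lambda}{c_0\varepsilon^2}\,\Pi_n(\lambda+\varepsilon^2).$$
Powers of $\varepsilon$ and shifts of order $\varepsilon^2$ are absorbed by changing $\delta$. This proves (b).

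Part (a) follows from (b), because $\Pi_n$ and $M_n$ are nondecreasing in $\lambda$. ∎
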